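\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\relu}{\mathrm{relu}}
\newcommand{\dist}{\mathrm{dist}}

\title{Learning Neural Networks in Polynomial Time\\ from a Second Modality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known computational separations between multimodal and unimodal learning rely on data built for a particular decoder. Lu (2024) asked whether the benefit arises for natural problems, and whether it has a general sufficient condition. We answer both questions. We show that a task is learnable in polynomial time whenever the second modality and the label optimize an unknown, well-conditioned quadratic program with no duality gap. Neither the objective nor the constraints are given to the learner. It follows that threshold and ReLU networks of any width and depth are learnable in polynomial time from any unknown injective linear mixture of their neurons. The input distribution is arbitrary, provided no ReLU sits exactly at its kink. At constant depth the result tolerates noise of known covariance and needs no such proviso. In particular, one-hidden-layer ReLU networks with an output matrix of full column rank are efficiently learnable under every input distribution, where earlier algorithms needed Gaussian or symmetric inputs. Under the learning with errors assumption, even the depth-two case is hard to learn improperly from either modality alone.
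\end{abstract}

\section{Introduction}
A child who looks at a dog while hearing it described receives more than a label. The description reflects the features that make the animal a dog, although nobody says which part of the sound stands for which feature. It is tempting to believe that this is why a second modality makes learning easier: quantities that are hard to compute from one modality lie close to the surface of another.

Theory has not yet captured this intuition. Lu \cite{lu24} gave the first computational separation between multimodal and unimodal learning, by writing the normals of unknown half-spaces into the matrix that connects the two modalities. The learner reads the answer off that matrix. Lu identified this as the main limitation of the result and posed two questions. Is there a separation for a natural problem, with an algorithm that depends little on the structure of the problem? Is there a general sufficient condition for a computational benefit?

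We answer both. In our natural problem the label is computed from the first modality by a neural network, and each neuron of the network is an \emph{unknown} linear function of the second modality. The second modality may contain anything else in addition, and it is absent at test time. Intersections of half-spaces are the simplest example. We prove that such networks can be learned in polynomial time, with no assumption on the shape of the input distribution.

The obvious approach would be to unmix the neurons and then learn them one at a time. Known unmixing methods need a Gaussian, symmetric or otherwise regular distribution, and in general the neurons need not even be identifiable. Our algorithms never recover a neuron. They are told nothing about the architecture or the activation functions, and they work for every task that satisfies one duality condition.

\subsection{Related Works}
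\textbf{Theoretical Multimodal Learning}: the statistical benefit of a second modality is studied in \cite{lu23}, and the model is that of learning with privileged information \cite{vv}. Karchmer \cite{kar} gives an average-case separation from noisy parities, again with purpose-built data, and shows that separations in his model imply key agreement. Our hard instance is cryptographic too. The difference lies in the upper bound, which covers a whole natural class. When intermediate values are revealed one by one in known coordinates, as in \cite{malach}, learning reduces directly to learning single gates.

\textbf{Half-spaces and Networks}: without a second modality, intersections of two half-spaces are NP-hard to learn properly \cite{ks08}, and intersections of more half-spaces are hard to learn improperly under lattice assumptions \cite{ks09,tiegel}. Recent distribution-free algorithms take time exponential in about $\sqrt n$ \cite{aps,slu,pv}. For the vector-valued model $y=A\,\relu(Ux)$ with $A$ of full column rank, polynomial-time algorithms are known for Gaussian inputs \cite{bjw} and for non-degenerate symmetric inputs \cite{ge}. For arbitrary inputs, the running time in \cite{bjw} is exponential in the width. Residual units with non-negative weights are treated in \cite{wang} for inputs of full support. These works recover the parameters, whereas we only predict. To our knowledge, no polynomial-time predictor was known for arbitrary inputs.

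\textbf{Techniques}: we borrow several tools. The quadratic identity of a ReLU is used in \cite{ge}, and its semidefinite relaxation is used in \cite{rsl} to verify a known network. Learning the polynomials that vanish on data goes back at least to \cite{vca}. Learning an objective from its maximizers by linear updates or cutting planes is standard \cite{collins,mt,goll}. Lemma \ref{lem:boost} is the usual potential argument for multicalibration \cite{hkrr,gksz}, and Section \ref{sec:unknown} uses a variant of Newman's polynomials \cite{newman}. The new ingredients are the condition under which these tools determine the label, and the proof that networks satisfy it.

\section{Setting}
This section fixes the learning model and the class of networks. Vectors, matrices and tensors carry the Euclidean norm of their entries.

\subsection{Multimodal Learning Setup}
A data point is a triple $(x,y,z)$ of two modalities and a label, with $x\in\R^n$, $(y,z)\in\R^m$ and $\|x\|,\|y\|,\|z\|\le1$. The label may be a bit in $\{0,1\}$ or a vector. We write
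$$
\bar x=(1,x),\qquad u=(1,y,z),
$$
and give the constant coordinate the index $0$. A \emph{task} is an unknown set of data points with an arbitrary distribution on it. The multimodal learner trains on both modalities and outputs a hypothesis $\hat z(x)$ that uses the first modality only. A unimodal learner trains on $(x,z)$ or on $(y,z)$. Hypotheses may be improper.

We consider two kinds of training data.

\textbf{Exact data.} The learner sees $(x,y,z)$, whose entries are rationals of at most $L$ bits. Here we also allow the online model, in which an adversary picks the data points and the learner must predict from $x$ before it sees $(y,z)$.

\textbf{Noisy data.} The learner sees $x$ and a random symmetric matrix $S$ with
\begin{equation}\label{eq:S}
\E[S\mid x]=\E[uu^\top\mid x],\qquad \E\|S\|^2\le B^2 .
\end{equation}
If $u$ is measured once as $\tilde u$, with zero-mean noise of known covariance $\Sigma$, take $S=\tilde u\tilde u^\top-\Sigma$. If it is measured twice, with conditionally independent zero-mean errors, take the symmetric part of $\tilde u_1\tilde u_2^\top$. In the second case the law of the noise may be unknown and may depend on the data point. Section \ref{sec:unknown} treats a single measurement with unknown noise.

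\subsection{Networks Exposed by a Second Modality}
A network has neurons $h_1,\dots,h_k$, and neuron $j$ lies in layer $\ell(j)\in\{1,\dots,D\}$. Its pre-activation is
$$
p_j=\ip{w_j}{\bar x}+\sum_{i:\,\ell(i)<\ell(j)}a_{ji}h_i .
$$
The neuron is either a threshold, $h_j=\mathbf 1[p_j>0]$, or a ReLU, $h_j=\relu(p_j)=\max(p_j,0)$.

\begin{definition}[Exposed network]\label{def:net}
A task is an \emph{exposed network} with bound $W\ge2$ if there are a network, vectors $c_j$ and a matrix $\Gamma$ such that every data point satisfies
$$
h_j(x)=\ip{c_j}{u}\quad(1\le j\le k),\qquad z=\Gamma h(x),
$$
and $\|w_j\|,|a_{ji}|,\|c_j\|,\|\Gamma\|\le W$. It has \emph{margin} $\gamma\in(0,1]$ if $|p_j|\ge\gamma$ for all neurons and all data points.
\end{definition}

The network, the vectors $c_j$ and the matrix $\Gamma$ are all unknown. The basic example is $y=Ah(x)$ for an unknown matrix $A$ of full column rank, where the $c_j$ are the rows of the pseudoinverse $A^+$. The definition does not require $y$ to be a function of $x$. An intersection of $k$ half-spaces is a network of depth two. Its output neuron is the label, so $y$ only has to expose the first layer.

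\section{A General Condition for the Benefit of Multimodal Learning}
Our approach has three steps.
\begin{enumerate}
\item Describe the pair $(y,z)$ as the solution of an optimization problem that depends on $x$.
\item Relax that problem in a way that does not depend on the coordinates of $y$.
\item Learn enough about the objective and the constraints to predict the label.
\end{enumerate}

\textbf{Step 1:} A ReLU satisfies $h(h-p)=0$. Such identities can be found by linear algebra in any coordinates, but they leave two roots for each neuron. The usual remedy is to add the inequalities $h\ge0$ and $h\ge p$. In unknown coordinates, however, learning these inequalities is once more a problem about an intersection of half-spaces. We use instead that the correct root is the larger one, so a single objective $\sum_jh_j$ selects all the roots at once. Likewise, a threshold maximizes $hp$ subject to $h(h-1)=0$.

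\textbf{Step 2:} We replace $uu^\top$ by a positive semidefinite matrix. Positive semidefiniteness is preserved by every linear change of coordinates, so the learner can impose it without knowing where the neurons are. The relaxation is exact when the program has no duality gap.

\textbf{Step 3:} The Lagrange multipliers that prove exactness may be complicated functions of $x$. The learner never needs them. It only has to respect the identities and to match one linear functional, the objective.

To state the condition, call a function of the form
$$
Q(x,v)=\ip{Q}{\bar x\otimes vv^\top},\qquad Q\in\R^N,\quad N=(n+1)(m+1)^2,
$$
a \emph{quadric}. A quadric is an \emph{identity} of the task if $Q(x,u)=0$ at every data point. The identities form a linear subspace of $\R^N$.

\begin{definition}[Variational task]\label{def:var}
Let $\kappa\in(0,1]$ and $\eta\ge0$. A task is \emph{$(\kappa,\eta)$-variational} if there is a quadric $F$ with $\|F\|\le1$ and the following property. For every data point $(x,y,z)$ there is an identity $Q$ with $\|Q\|\le1$ such that
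\begin{equation}\label{eq:var}
F(x,v)-F(x,u)+Q(x,v)\le\kappa\big(\eta-\|z'-z\|^2\big)\qquad\text{for all }v=(1,y',z')\in\R^{m+1}.
\end{equation}
\end{definition}

For $\eta=0$, this says that $u$ maximizes $F(x,\cdot)$ subject to the identities, with no duality gap, and that changing the label has a cost. The objective $F$ is common to all data points. The identity $Q$ may depend on the data point in any way.

\begin{theorem}[General sufficient condition]\label{thm:main}
Let $\epsilon,\delta\in(0,1)$. The following hold for every $(\kappa,\eta)$-variational task, with algorithms that are given only the numerical parameters.
\begin{enumerate}
\item[(a)] With exact data, an online algorithm predicts with $\|\hat z-z\|^2\le\eta+\epsilon$ in all but $O(N^2\log\frac2{\kappa\epsilon})$ rounds. Each round takes time $\poly(N,L,\log\frac2{\kappa\epsilon})$.
\item[(b)] With noisy data, an algorithm running in time $\poly(N,B,1/\kappa,1/\epsilon,1/\delta)$ finds, with probability at least $1-\delta$, a hypothesis with $\E\|\hat z(x)-z\|^2\le\eta+\epsilon$.
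\end{enumerate}
\end{theorem}

The logarithmic dependence on $\kappa$ in part (a) is what allows unbounded depth.

\begin{theorem}[Learning networks]\label{thm:net}
Consider an exposed network with $k$ neurons, depth $D$ and bound $W$, under any distribution.
\begin{enumerate}
\item[(a)] With exact data and margin $\gamma$, it is learnable online to squared error $\epsilon$, at any depth. The number of mistakes and the time per round are $\poly(n,m,k,L,\log\frac W{\gamma\epsilon})$.
\item[(b)] With noisy data and margin $\gamma$, it is learnable to mean squared error $\epsilon$ in time $(kW/\gamma)^{O(D)}\cdot\poly(n,m,B,1/\epsilon,1/\delta)$.
\item[(c)] With noisy data and only ReLU neurons, no margin is needed. The time is $(kW/\epsilon)^{2^{O(D)}}\cdot\poly(n,m,B,1/\delta)$.
\end{enumerate}
\end{theorem}

The margin in part (a) is only a matter of bit precision. If the weights also have $L$ bits, every nonzero pre-activation has magnitude at least $2^{-\poly(n,k,L)}$. Zero pre-activations of thresholds can be removed by lowering the biases slightly, which changes no neuron. So the only real restriction is that no ReLU has pre-activation exactly zero.

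Two special cases deserve their own statement.

\begin{corollary}\label{cor}
Let $A$ and $U$ be unknown, let $A$ have full column rank, and let $\|A\|,\|A^+\|,\|U\|\le W$. Let $x$ have any distribution.
\begin{enumerate}
\item[(a)] The map $x\mapsto y=A\,\relu(U\bar x)$ is learnable from noisy data, to mean squared error $\epsilon$, in time $\poly(n,m,W,B,1/\epsilon,1/\delta)$.
\item[(b)] Let $s(x)=\mathbf 1[U\bar x>0]$ list any number of half-spaces with margin $\gamma$, and let $z$ indicate their intersection. Suppose the learner sees $(x,\,As(x)+\xi,\,z)$, where $\xi$ is independent of $x$, has mean zero and norm at most $B$, and has an otherwise unknown law. Then $z$ is PAC-learnable in time $\poly(n,m,W,B,1/\gamma,1/\epsilon,1/\delta)$.
\end{enumerate}
\end{corollary}

For the lower bound we use the learning with errors (LWE) assumption \cite{regev}. It provides a modulus $8\le q\le\poly(d)$ and a distribution of integer errors $e$ with $|e|\le q/8$, for which the following holds. For a uniform secret $\sigma\in\mathbb Z_q^d$ and uniform $a\in\mathbb Z_q^d$, no polynomial-time algorithm distinguishes samples $(a,\ip a\sigma+e\bmod q)$ from uniform samples.

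\begin{theorem}[Computational separation]\label{thm:sep}
Assume LWE. There is a family of exposed networks of depth two, with polynomial size and bound and inverse polynomial margin, in which the label is an intersection of half-spaces in $x$ and also in $y$. No polynomial-time learner, proper or improper, reaches classification error $1/5$ on this family from $(x,z)$ alone or from $(y,z)$ alone. If LWE needs time $2^{d^{\Omega(1)}}$, then both unimodal problems need time $2^{n^{\Omega(1)}}$.
\end{theorem}

By Theorem \ref{thm:net}, the same family is learnable in polynomial time from both modalities. Each modality determines the label through a class of polynomial VC dimension, so the gap is purely computational.

\section{Proof of Theorem \ref{thm:main}}
Both algorithms predict a matrix in the convex set
$$
\K=\{\Theta\succeq0:\ \Theta_{00}=1,\ \operatorname{tr}\Theta\le3\},
$$
which contains $uu^\top$ for every data point. Let $z_\Theta$ denote the label entries of column $0$ of $\Theta$. For a data point and $\Theta\in\K$, write
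$$
\psi=\bar x\otimes\Theta,\qquad \psi^*=\bar x\otimes uu^\top .
$$
Both vectors have norm at most $3\sqrt2<5$.

\begin{lemma}\label{lem:lift}
Let $Q$ be the identity that Definition \ref{def:var} assigns to a data point. For every $\Theta\in\K$,
$$
\kappa\big(\|z_\Theta-z\|^2-\eta\big)\le\ip F{\psi^*-\psi}+|\ip Q\psi| .
$$
\end{lemma}

\begin{proof}
Let $\theta$ be column $0$ of $\Theta$. By the Schur complement, $\Theta-\theta\theta^\top\succeq0$. A Gaussian vector $v$ with this covariance and with mean $\theta$ has $v_0=1$ and $\E vv^\top=\Theta$. Take the expectation of \eqref{eq:var} over $v$, and use $\E\|z'-z\|^2\ge\|z_\Theta-z\|^2$.
\end{proof}

We begin with exact data. Call a round a \emph{mistake} if $\|\hat z-z\|^2>\eta+\epsilon$.

\begin{algorithm}[ht]
\caption{Learning from exact data}\label{alg:exact}
\begin{algorithmic}[1]
\STATE Set $V=\{0\}\subset\R^N$, and let $\mathcal E\subset\R^N$ be the ball of radius $2$ about the origin.
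\FOR{each input $x$}
\STATE Let $\hat F$ be the center of $\mathcal E$.
\STATE Find $\Theta\in\K$ that maximizes $\ip{\hat F}\psi-\dist(\psi,V)$ to within $\kappa\epsilon/2$.
\STATE Predict $\hat z=z_\Theta$, and receive $(y,z)$.
\STATE On a mistake with $\psi^*\notin V$, replace $V$ by the span of $V$ and $\psi^*$.
\STATE On any other mistake, replace $\mathcal E$ by the smallest ellipsoid that contains $\{G\in\mathcal E:\ip{G-\hat F}{\psi^*-\psi}\ge0\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:exact}
Algorithm \ref{alg:exact} satisfies Theorem \ref{thm:main}(a).
\end{lemma}

\begin{proof}
At most $N$ mistakes enlarge $V$. Consider any other mistake, so that $\psi^*\in V$. Since $uu^\top$ is a candidate in line 4,
$$
\ip{\hat F}{\psi^*-\psi}\le\kappa\epsilon/2-\dist(\psi,V).
$$
The space $V$ is spanned by the vectors $\psi^*$ of earlier data points, so every identity is orthogonal to it. Hence $|\ip Q\psi|\le\dist(\psi,V)$, and Lemma \ref{lem:lift} gives
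$$
\ip F{\psi^*-\psi}>\kappa\epsilon-\dist(\psi,V).
$$
Subtracting, we get $\ip{F-\hat F}{\psi^*-\psi}>\kappa\epsilon/2$. As $\|\psi^*-\psi\|<10$, the ball of radius $\kappa\epsilon/20$ about $F$ survives every cut. Each cut multiplies the volume of $\mathcal E$ by at most $e^{-1/(2N+2)}$. There are therefore $O(N^2\log\frac2{\kappa\epsilon})$ cuts.

Line 4 maximizes an explicit concave function over $\K$, which is a full-dimensional convex body in the affine space of symmetric matrices with $\Theta_{00}=1$. The ellipsoid method does this in time polynomial in the input length and $\log\frac2{\kappa\epsilon}$. The updates of $\mathcal E$ can be rounded to polynomially many bits at the cost of a constant factor in the number of cuts \cite[Chapters 3 and 4]{gls}.
\end{proof}

The hypothesis changes only on mistakes, so a mistake bound $M$ also gives a PAC guarantee. Run the algorithm on random examples until one hypothesis survives $\alpha^{-1}\ln((M+1)/\delta)$ consecutive rounds. With probability at least $1-\delta$, this hypothesis makes a mistake on at most an $\alpha$ fraction of the distribution.

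With noise, the learner can recognize neither a mistake nor an identity from a single example. We let it fit its residual repeatedly, using features that include its own current prediction. We state this step for a general convex set, since Section \ref{sec:unknown} needs it again.

\begin{algorithm}[ht]
\caption{Learning from noisy data}\label{alg:noisy}
\begin{algorithmic}[1]
\STATE Input: a convex set $\mathcal C$, a feature map $\Phi(x,\theta)$ of norm at most $\rho$, a tolerance $\tau$.
\STATE Let $\theta(\cdot)$ be a constant function with value in $\mathcal C$.
\LOOP
\STATE Let $\hat R$ be the average of $(S-\theta(x))\,\Phi(x,\theta(x))^\top$ over a fresh sample.
\STATE If $\|\hat R\|\le\tau/2$, return $\theta(\cdot)$.
\STATE Replace $\theta(\cdot)$ by $x\mapsto\mathrm{Proj}_{\mathcal C}\big(\theta(x)+\rho^{-2}\hat R\,\Phi(x,\theta(x))\big)$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

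\begin{lemma}\label{lem:boost}
Let $\mathcal C$ be a closed convex subset of the ball of radius $3$, and let $T(x)\in\mathcal C$. Suppose that $\E\|S\|^2\le B^2$ and $\|\E[S\mid x]-T(x)\|\le\tau/(16\rho)$. With $\poly(B,\rho,1/\tau,1/\delta)$ examples and with probability at least $1-\delta$, Algorithm \ref{alg:noisy} stops after at most $288\rho^2/\tau^2$ updates, and its output satisfies
$$
\big\|\E\big[(T(x)-\theta(x))\,\Phi(x,\theta(x))^\top\big]\big\|\le\tau .
$$
\end{lemma}

\begin{proof}
Let $R$ be the displayed expectation for the current $\theta$. The bias of $\hat R$ is at most $\tau/16$. With $s$ examples its total variance is at most $(B+3)^2\rho^2/s$. By Chebyshev's inequality and a union bound, we may assume that $\|\hat R-R\|\le\tau/8$ in each of the first $288\rho^2/\tau^2+1$ rounds. If the algorithm stops in such a round, then $\|R\|\le\tau$. Otherwise $\ip R{\hat R}\ge\frac34\|\hat R\|^2$. Projection onto $\mathcal C$ does not increase the distance to $T(x)$, so the update lowers $\E\|T-\theta\|^2$ by at least
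$$
\rho^{-2}\big(2\ip R{\hat R}-\|\hat R\|^2\big)\ge\frac{\tau^2}{8\rho^2}.
$$
This potential is non-negative and starts at no more than $36$.
\end{proof}

The hypothesis is evaluated by replaying the updates. Projections need only be computed to inverse polynomial accuracy, with output in $\mathcal C$, which changes the number of updates by at most a constant factor.

\begin{lemma}\label{lem:noisy}
Run Algorithm \ref{alg:noisy} with $\mathcal C=\K$, $\Phi(x,\Theta)=\bar x\otimes\bar x\otimes\Theta$, $\rho=6$ and $\tau=(\kappa\epsilon)^2/(4\sqrt N)$, and let $\Theta(\cdot)$ be its output. Then $\hat z(x)=z_{\Theta(x)}$ satisfies Theorem \ref{thm:main}(b). This remains true if the equality in \eqref{eq:S} holds only up to an error of norm $\tau/96$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:boost} with $T(x)=\E[uu^\top\mid x]\in\K$. The matrix
$$
R=\E\big[(\psi^*-\psi)\psi^\top\big]
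$$
has the same entries as $\E[(T-\Theta)\Phi^\top]$, so $\|R\|\le\tau$. One coordinate of $\psi$ is the constant $1$. Thus $\E[\psi^*-\psi]$ is a column of $R$, and $\E\ip F{\psi^*-\psi}\le\tau$.

Next we show that the prediction nearly satisfies all the identities, although the algorithm has not looked for them. Let $\Pi$ be the orthogonal projection onto the space of identities. Since $\Pi\psi^*=0$,
$$
\E\|\Pi\psi\|^2=\E\ip{\psi-\psi^*}{\Pi\psi}=-\ip\Pi R\le\sqrt N\,\tau .
$$
Every identity $Q$ with $\|Q\|\le1$ has $|\ip Q\psi|\le\|\Pi\psi\|$, however it depends on the data point. Taking expectations in Lemma \ref{lem:lift} gives
$$
\E\|\hat z(x)-z\|^2\le\eta+\frac{\tau+N^{1/4}\sqrt\tau}\kappa\le\eta+\epsilon .
$$
\end{proof}

\section{Proofs for Networks and Half-spaces}
We now show that exposed networks are variational. Fix a data point, with neurons $h_j$ and pre-activations $p_j$. Then $|h_j|\le\sqrt3\,W$ and $|p_j|\le3kW^2$. For an arbitrary $v=(1,y',z')$, define
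$$
h_j'=\ip{c_j}v,\qquad p_j'=\ip{w_j}{\bar x}+\sum_ia_{ji}h_i',\qquad e_j=h_j'-h_j,\qquad \pi_j=p_j'-p_j=\sum_ia_{ji}e_i,
$$
where the sums run over earlier layers. To each neuron we attach an identity $Q_j$, a score $f_j$ and two numbers $g_j,b_j$.
\begin{center}
\begin{tabular}{l|cccc}
 & $Q_j(x,v)$ & $f_j(x,v)$ & $g_j$ & $b_j$\\\hline
threshold & $h_j'(h_j'-1)$ & $h_j'p_j'$ & $2h_j-1$ & $p_j$\\
ReLU & $h_j'(h_j'-p_j')$ & $h_j'$ & $|p_j|$ & $1$
\end{tabular}
\end{center}
Since $v_0=1$, both $Q_j$ and $f_j$ are quadrics. They have norm $\poly(kW)$ and do not depend on the data point. Expanding, and using $2h_j-p_j=|p_j|$ for a ReLU, we find for any numbers $t_j,\lambda_j$ that
\begin{equation}\label{eq:expand}
\begin{split}
\mathcal L_j&:=t_j\big(f_j(x,v)-f_j(x,u)\big)-\lambda_jQ_j(x,v)\\
&\phantom{:}=(t_jb_j-\lambda_jg_j)e_j-\lambda_je_j^2+\nu_j(h_j+e_j)\pi_j ,
\end{split}
\end{equation}
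where $\nu_j=t_j$ for a threshold and $\nu_j=\lambda_j$ for a ReLU.

\begin{lemma}\label{lem:reduce}
Let $\Lambda\ge1$. Suppose there are fixed weights $t_j$, and multipliers $\lambda_j$ that may depend on the data point, all of magnitude at most $\Lambda$, such that $\sum_j\mathcal L_j\le\eta-\|e\|^2$ for all $v$. Then the task is $(\kappa,2W^2\eta)$-variational with $1/\kappa=\Lambda\cdot\poly(kW)$.
\end{lemma}

\begin{proof}
The quadric $Q_0(x,v)=\|z'-\Gamma h'\|^2$ is an identity, and $\|z'-z\|^2\le2Q_0(x,v)+2W^2\|e\|^2$. Hence
$$
\sum_j\mathcal L_j-\frac{Q_0(x,v)}{W^2}\le\frac1{2W^2}\big(2W^2\eta-\|z'-z\|^2\big).
$$
Take $F=\sum_jt_jf_j$ and $Q=-\sum_j\lambda_jQ_j-Q_0/W^2$, and divide by a common upper bound on their norms.
\end{proof}

In a deep network, a wrong value in an early layer can raise the scores of later layers. Geometrically decreasing weights prevent this, even in the relaxation.

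\begin{lemma}\label{lem:margin}
An exposed network with margin $\gamma$ is $(\kappa,0)$-variational with $1/\kappa=(kW/\gamma)^{O(D)}$.
\end{lemma}

\begin{proof}
Put $M=3kW^2/\gamma$, $r=(4M^3)^{-2}$ and $t_j=r^{\ell(j)}$. Going from the last layer to the first, define
\begin{equation}\label{eq:back}
\lambda_i=t_i\frac{b_i}{g_i}+\frac1{g_i}\sum_{j:\,\ell(j)>\ell(i)}\nu_jh_ja_{ji}.
\end{equation}
By \eqref{eq:expand}, this choice cancels every term of $\sum_j\mathcal L_j$ that is linear in $e$.

We claim that $t_i/(2M)\le\lambda_i\le2Mt_i$. The ratio $b_i/g_i$ equals $|p_i|$ or $1/|p_i|$, so it lies in $[1/M,M]$. By induction, the neurons in later layers have $0<\nu_j\le2Mt_j\le2Mrt_i$. Also $|g_i|\ge\gamma$ and $\sum_j|h_ja_{ji}|\le\sqrt3\,kW^2$. So the second term of \eqref{eq:back} has magnitude at most $2M^2rt_i\le t_i/(2M)$, which proves the claim.

What remains is
$$
\sum_j\mathcal L_j=-\sum_j\lambda_je_j^2+\sum_j\nu_je_j\pi_j .
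$$
If $\ell(i)<\ell(j)$, then $t_j\le\sqrt{r\,t_it_j}$. By the Cauchy--Schwarz inequality and $2kW\le M$,
$$
\sum_j\nu_j|e_j\pi_j|\le2MW\sqrt r\Big(\sum_j\sqrt{t_j}\,|e_j|\Big)^2\le M^2\sqrt r\sum_jt_je_j^2=\frac1{4M}\sum_jt_je_j^2 .
$$
Therefore $\sum_j\mathcal L_j\le-r^D\|e\|^2/(4M)$. Multiply all weights and multipliers by $4M/r^D$ and apply Lemma \ref{lem:reduce}.
\end{proof}

Near the kink of a ReLU the multiplier $1/|p_j|$ blows up. Truncating it costs only a small slack.

\begin{lemma}\label{lem:relu}
For every $\eta\in(0,1)$, an exposed network with only ReLU neurons is $(\kappa,\eta)$-variational with $1/\kappa=(kW/\eta)^{2^{O(D)}}$.
\end{lemma}

\begin{proof}
Put $M=3kW^2$ and $E_l=\sum_{\ell(j)\le l}e_j^2$. We prove the following by induction on $l$, for an absolute constant $C$. For every $\eta\in(0,1)$ there are fixed weights and point-dependent multipliers, of magnitude at most $(M/\eta)^{C^l}$, such that
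$$
\sum_{\ell(j)\le l}\mathcal L_j\le\eta-E_l .
$$
The case $l=0$ is empty. Let $\alpha=\eta/(16Mk)$. For a neuron $j$ in layer $l$, first take $t_j=1$ and $\lambda_j=1/(|p_j|+\alpha)$. Then $\frac1{2M}\le\lambda_j\le\frac1\alpha$ and $0\le\lambda_jh_j\le1$, and \eqref{eq:expand} gives
\begin{align*}
\mathcal L_j&=\lambda_j\big(\alpha e_j-e_j^2+e_j\pi_j+h_j\pi_j\big)\\
&\le\lambda_j\big(\alpha^2+\pi_j^2-e_j^2/2\big)+|\pi_j|
\ \le\ 2\alpha+\frac{2\pi_j^2}\alpha-\frac{e_j^2}{4M}.
\end{align*}
Multiply these weights and multipliers by $4M$, and use $\pi_j^2\le ME_{l-1}$. This yields
$$
\sum_{\ell(j)=l}\mathcal L_j\le\frac\eta2+\frac{8M^2k}\alpha E_{l-1}-(E_l-E_{l-1}).
$$
Let $\Lambda=1+8M^2k/\alpha$. Adding $\Lambda$ times the induction hypothesis with slack $\eta/(2\Lambda)$ gives the required inequality. Since $\Lambda\le(M/\eta)^{O(1)}$, the exponent grows by a constant factor. Finally, apply the case $l=D$ with slack $\eta/(2W^2)$, and then Lemma \ref{lem:reduce}.
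\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:net}]
Parts (a) and (b) follow from Theorem \ref{thm:main} and Lemma \ref{lem:margin}, where $\log(1/\kappa)=O(k\log(kW/\gamma))$ because we may take $D\le k$. Part (c) follows from Lemma \ref{lem:relu} with $\eta=\epsilon/2$ and Theorem \ref{thm:main}(b) with accuracy $\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The matrix $A$ has $k\le m$ columns. Rescaling $y$ into the unit ball changes the parameters only polynomially. Part (a) is Theorem \ref{thm:net}(c) with $D=1$ and $z=y$.

For part (b), let $y=As(x)$ and add the output neuron $z=\mathbf 1[\sum_js_j-k+\frac12>0]$. This is an exposed network of depth two with margin $\min(\gamma,\frac12)$. By sampling, we either verify that $\Pr[z=1]\le\epsilon$ and output the constant $0$, or verify that $\Pr[z=1]\ge\epsilon/2$. On positive examples $s(x)$ is constant, so there the covariance of the observed vector equals that of $\xi$. We estimate it to the inverse polynomial accuracy required by Lemma \ref{lem:noisy}, and use the estimate to form $S$. Lemmas \ref{lem:noisy} and \ref{lem:margin} then give mean squared error $\epsilon/4$. Rounding $\hat z$ gives classification error at most $\epsilon$.
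\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
We use the encoding of Klivans and Sherstov \cite{ks09}. Encrypt a uniform bit $\beta$ as $(a,b)$, where $b=\ip a\sigma+e+\beta\lfloor q/2\rfloor\bmod q$. Represent all residues in $\{0,\dots,q-1\}$, and let $t=b-\ip a\sigma\in\mathbb Z$, so that $|t|\le dq^2$. The distance from $t$ to $q\mathbb Z$ is at most $q/8$ when $\beta=0$, and exceeds $q/4$ when $\beta=1$. Hence $\beta=1$ exactly when
$$
(t-jq)^2-\lfloor q/4\rfloor^2-\tfrac12>0\qquad\text{for all integers }|j|\le dq .
$$
These are $k=2dq+1$ half-spaces in the vector $\chi=(1,a,b)^{\otimes2}$. Their coefficients are polynomially bounded, and their left-hand sides have magnitude at least $\frac12$. Let $s\in\{0,1\}^k$ list their values.

Take two independent copies $(\chi,s,\beta)$ and $(\chi',s',\beta')$, with independent secrets. Up to a polynomial scaling, set
$$
x=(\chi,s'),\qquad y=(\chi',s),\qquad z=\beta\beta'.
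$$
As a function of $x$, the label is the intersection of the $k$ half-spaces above with $\sum_js_j'>k-\frac12$. The same holds for $y$ by symmetry. The neurons $s_j$ and the output neuron $z=\mathbf 1[\sum_js_j+\sum_js_j'>2k-\frac12]$ form an exposed network with the stated parameters.

Suppose a learner reaches error $1/5$ from $(x,z)$ with constant probability. Given samples that are either LWE or uniform, add $\beta\lfloor q/2\rfloor$ to each for a fresh bit $\beta$, and generate the second copy with a secret of our own. In the LWE case this simulates $(x,z)$ exactly. In the uniform case $\beta$ is independent of $x$, so every hypothesis has error at least $1/4$. Testing the learned hypothesis on fresh samples distinguishes the two cases, with polynomial overhead. The argument for $(y,z)$ is symmetric, and the last claim follows from $n=\poly(d)$.
\end{proof}

\section{Learning under Unknown Noise}\label{sec:unknown}
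Condition \eqref{eq:S} asks for a second measurement or for the covariance of the noise. We now drop both, and allow zero-mean noise that depends on $x$ in an arbitrary unknown way. A hidden ReLU layer can still be learned under every distribution, in quasi-polynomial time.

\begin{theorem}[Unknown noise]\label{thm:unknown}
Suppose the learner sees $(x,\tilde y)$ with $\tilde y\in\R^m$ and $\|x\|,\|\tilde y\|\le1$, and let $\mu(x)=\E[\tilde y\mid x]$. In time $((n+m)W/\epsilon)^{O(\log^2(W/\epsilon))}\poly(1/\delta)$, Algorithm \ref{alg:noisy} finds a function $\theta$ that has the following property with probability at least $1-\delta$. Whenever $\|c\|,\|w\|\le W$ and $\ip c{\mu(x)}=\relu(\ip w{\bar x})$ almost surely, we have $\E\ip c{\theta(x)-\mu(x)}^2\le\epsilon$.
\end{theorem}

If $\mu(x)=A\,\relu(U\bar x)$ as in Corollary \ref{cor}, apply this to the rows of $A^+$, and with $w=0$ to an orthonormal basis of the complement of the range of $A$. This gives $\E\|\theta-\mu\|^2\le mW^2\epsilon$.

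Without second moments we cannot enforce the semidefinite constraint. We get only three families of averaged inequalities, and the next lemma shows that they suffice at polylogarithmic degree. For a polynomial $G$, let $\|G\|_1$ be the sum of the magnitudes of its coefficients.

\begin{lemma}\label{lem:newman}
Let $\beta\in(0,1)$, and let $J$ be the least even integer with $J\ge4\log_2(8/\beta)$. Put $K=J(J+1)$ and $\tau=\beta^{K+2}/(24\cdot25^J)$. Let $a,b$ be random variables in $[-1,1]$ such that
$$
\E[aG]\ge-\tau\|G\|_1,\qquad \E[bG]\ge-\tau\|G\|_1,\qquad \E[abG]\le2\tau\|G\|_1
$$
for every non-negative polynomial $G=G(a,b)$ of degree at most $2K$. Then $\E|ab|\le2\beta$.
\end{lemma}

\begin{proof}
Let $P(t)=\prod_{j=0}^J(t+2^{-j})^J$. This polynomial is non-negative, has degree $K$, and satisfies $\|P\|_1=P(1)\le5^J$. For $t\in[0,1]$ we have
\begin{equation}\label{eq:P}
P(-t)\le P(t),\qquad tP(-t)\le2^{-J}P(t).
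\end{equation}
The first inequality holds factor by factor, and it implies the second when $t\le2^{-J}$. For larger $t$, some $2^{-j}$ lies in $[t/2,t]$, and the corresponding factor gives $P(-t)\le3^{-J}P(t)$.

Put $\omega=P(|a|)P(|b|)$ and $\tau'=2\cdot25^J\tau$, and write $a^\pm=\max(\pm a,0)$. First take $G=P(-a)(P(b)+P(-b))$. By \eqref{eq:P}, $aG\le-|a|\omega$ when $a<0$, and $aG\le2^{1-J}\omega$ when $a\ge0$. So
$$
\E[a^-\omega]\le2^{1-J}\,\E\omega+\tau',
$$
and the same holds for $b^-$. Next take $G=P(a)P(b)$. Then $abG\ge a^+b^+\omega-2^{-J}\omega$, so
$$
\E[a^+b^+\omega]\le2^{-J}\,\E\omega+\tau'.
$$
Since $|ab|\le a^+b^++a^-+b^-$, we obtain
\begin{equation}\label{eq:tilt}
\E\big[(|ab|-\zeta)\,\omega\big]\le3\tau'=\beta^{K+2}/4,\qquad\text{where }\zeta=5\cdot2^{-J}\le\beta^2/4 .
\end{equation}

It remains to remove the weight $\omega$. If $|ab|\ge\beta$, then $\omega\ge|ab|^K\ge\beta^K$. If $|ab|<\zeta$, then one of $|a|,|b|$, call it $t$, is at most $3\cdot2^{-J/2}$. In that case at least half of the $K$ linear factors of $P(t)$ are at most $4\cdot2^{-J/2}$, and so
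$$
\omega\le25^J\big(2\cdot2^{-J/4}\big)^K\le\big(4\cdot2^{-J/4}\big)^K\le\beta^K .
$$
Now \eqref{eq:tilt} gives
$$
\tfrac12\beta^{K+1}\Pr[|ab|\ge\beta]\le\zeta\beta^K+\tfrac14\beta^{K+2}\le\tfrac12\beta^{K+2}.
$$
Thus $\Pr[|ab|\ge\beta]\le\beta$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unknown}]
Let $\beta=\epsilon/(48W^2)$, and take $K$ and $\tau$ from Lemma \ref{lem:newman}. Apply Lemma \ref{lem:boost} with $\mathcal C$ the unit ball, $S=\tilde y$, $T=\mu$ and
$$
\Phi=\big(\phi^{\otimes i}\big)_{0\le i\le2K+1},\qquad \phi=(1,x,\theta)/\sqrt3 .
$$
Here $\rho^2=2K+2$, the dimension of $\Phi$ is $(n+m)^{O(K)}$, and $1/\tau=(W/\epsilon)^{O(K)}$. This gives the running time.

Fix $c$ and $w$ as in the statement and divide both by $4W$. Let $p=\ip w{\bar x}$, and define
$$
a=\ip c\theta,\qquad b=a-p,\qquad e=\ip c{\mu-\theta}.
$$
Both $a$ and $b$ are linear forms in $\phi$ of norm at most $1$. Hence $|\E[eG(a,b)]|\le\tau\|G\|_1$ for every polynomial $G$ of degree at most $2K+1$.

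The numbers $a+e=\relu(p)$ and $b+e=\relu(-p)$ are non-negative and have product zero. In particular $ab=-e^2-e(a+b)$. These facts give the three hypotheses of Lemma \ref{lem:newman}. Therefore
$$
\E e^2\le\E|ab|+2\tau\le3\beta .
$$
Undoing the scaling multiplies this by $16W^2$, which gives $\epsilon$.
\end{proof}

\section{Conclusion}
We have given a sufficient condition for efficient multimodal learning: the second modality and the label optimize a hidden quadratic program with no duality gap. Neural networks satisfy the condition as soon as their neurons are linear functions of the second modality. For these problems, algorithms that know nothing about the architecture run in polynomial time under arbitrary distributions, while learning from either modality alone is hard under LWE.

The results have limits. The condition is sufficient, and we do not claim that it is necessary. Our networks must expose every neuron, our hypotheses are improper, and the polynomials in the running times are large. With noise, our bounds are polynomial only at constant depth and, apart from Corollary \ref{cor}(b), only with access to second moments. This leaves two questions.

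\begin{enumerate}
\item Can exposed networks of unbounded depth be learned in polynomial time from noisy data?
\item Can the running time in Theorem \ref{thm:unknown} be made polynomial?
\end{enumerate}

\end{document}
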